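# The Polar Slice Sampler with Three Poles

Claude

*Autonomous unpublished manuscript*

The dimension-free convergence bounds for the polar slice sampler require the target's spherical asymmetry to stay bounded. We show that, for roughly standardised log-concave targets, this requirement disappears if the centre of the polar coordinates (the *pole*) is chosen at each iteration from three fixed points. Consider any log-concave density on $\mathbf R^d$, $d\ge3$, with coordinate means in $[-K,K]$ and covariance eigenvalues in $[1/K,K]$. From a set of starting points of target probability at least 0.99, the three-pole sampler is within 0.01 of stationarity in total variation after a number of iterations depending only on $K$. We also prove two lower bounds for the same class, with $K=2$. Any two poles need at least of order $d$ iterations on some target, and no distribution of poles gives a dimension-free spectral gap over the class. All results count iterations of the ideal sampler, and the constants in the upper bound are not explicit.

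## 1. Introduction.

A simple slice sampler factorises a target density on $\mathbf R^d$ as $\pi=f_0f_1$. It alternately draws a height uniformly below $f_1$, and a point from $f_0$ restricted to the set where $f_1$ exceeds that height. Building on their earlier work (1999), Roberts and Rosenthal (2002) found that the *polar* choice $f_0(x)=|x|^{-(d-1)}$ can make the convergence time independent of $d$. For spherically symmetric log-concave targets, they proved that 525 iterations are enough from a suitable starting point.

Without symmetry, their bound depends on the asymmetry parameter $\inf_\theta\sup_r f_1(r\theta)/\sup f_1$, and diverges as this parameter tends to 0. For a centred Gaussian whose covariance has condition number $\kappa$, the parameter equals $\kappa^{-(d-1)/2}$. So even $\kappa=1.01$ lies outside the dimension-free theory.

Later work has sharpened the symmetric case. Rudolf and Schär (2024), extending a method of Natarovskii, Rudolf and Sprungk (2021), obtained a spectral gap of at least $1/2$. Rudolf and Schär (2026) obtained $1/16$ for the implementable Gibbsian version of Schär, Habeck and Rudolf (2023). Both papers leave asymmetric and off-centre targets as an open problem. Schär (2023) treats a family of asymmetric targets, but their asymmetry parameter is 1. In practice one standardises the target by an affine map (Schär, Habeck and Rudolf, 2024). This controls the mean and covariance, but does not in general produce spherical symmetry.

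This paper asks how much polar steps can achieve when only the mean and covariance are controlled, and only roughly. The answer depends on the number of poles. With one or two poles, wherever they are placed, some roughly standardised log-concave target needs at least of order $d$ iterations (Theorem 2). With three explicit poles, every such target needs only a bounded number of iterations from most starting points, or from a warm start (Theorem 8). No symmetry, smoothness or strong convexity is assumed. The error bound has the form $C\exp(-n^\gamma)$, and no distribution of poles can improve it to a uniform geometric bound (Theorem 10).

The general idea that combining data augmentation schemes can be much better than using any one of them is familiar from Yu and Meng (2011). Our proof uses localisation, in the form due to Fradelizi and Guédon (2006), to pass to a problem in at most 16 dimensions. The thin-shell theorem of Klartag and Lehec (2025) keeps that problem non-degenerate as $d$ grows.

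Section 2 sets up notation and quotes the results we need. Section 3 gives the lower bound for two poles. The three-pole sampler is described in Section 4 and analysed in Section 5. Section 6 gives the bound on spectral gaps, and Section 7 lists what remains open.

## 2. The polar slice sampler with a general pole.

Let $d\ge3$. Let $\pi=e^{-V}$ have positive finite integral, where $V:\mathbf R^d\to(-\infty,\infty]$ is convex, and let $\nu_\pi$ be the corresponding probability distribution. For $K\ge1$, we write $\pi\in\mathcal C_d(K)$ if under $\nu_\pi$

$$\max_i|\mathbf E\,x_i|\le K,\qquad K^{-1}I\le \mathrm{Cov}(x)\le KI. \tag{1}$$

Every log-concave density has an affine image which is *isotropic* (mean 0 and covariance $I$), and so lies in $\mathcal C_d(1)$.

For a pole $z\in\mathbf R^d$, put $f_0(x)=|x-z|^{-(d-1)}$ and $f_1=\pi/f_0$. We also allow $z=\infty$, meaning $f_0\equiv1$, which is the uniform slice sampler. Given $X_n$, the kernel $P_z$ draws $Y_{n+1}$ uniformly from $(0,f_1(X_n))$, and then $X_{n+1}$ from the density proportional to $f_0\mathbf 1_{\{f_1\ge Y_{n+1}\}}$. We ignore the $\nu_\pi$-null set of points at which this is undefined.

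For a kernel $P$, we measure the distance to stationarity by

$$\beta(P)=\int\|P(x,\cdot)-\nu_\pi\|\,\nu_\pi(dx), \tag{2}$$

where $\|\cdot\|$ is total variation distance, with values in $[0,1]$.

All the kernels $P_z$ can be described on one probability space. Let $X\sim\nu_\pi$, let $W$ be an independent standard exponential variable, and put $T=V(X)+W$. The law $\mu$ of $(X,T)$ has density proportional to $e^{-t}\mathbf 1_{\{t\ge V(x)\}}$, so it is log-concave. Define

$$S_z(x,t)=(d-1)\log|x-z|-t,\qquad S_\infty(x,t)=-t. \tag{3}$$

Then $S_z(X,T)=\log f_1(X)-W$ is the logarithm of the height. Thus $P_z$ keeps $S_z$ and redraws $X$ from its conditional distribution. As for any two-component Gibbs sampler (Liu, Wong and Kong, 1994), $P_z$ is self-adjoint on $L^2(\nu_\pi)$, satisfies $0\le P_z\le I$, and has Dirichlet form

$$\mathcal E_z(g):=\langle g,(I-P_z)g\rangle=\mathbf E\,\mathrm{Var}\big(g(X)\mid S_z\big)=\inf_\varphi\mathbf E\big(g(X)-\varphi(S_z)\big)^2. \tag{4}$$

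If $P$ is a mixture of such kernels, its Dirichlet form $\mathcal E$ is the same mixture of the $\mathcal E_z$, and its spectral gap is $\inf_g\mathcal E(g)/\mathrm{Var}(g)$. Since $P^2\le P$,

$$\mathcal E(g)\le\|g\|_2^2-\|Pg\|_2^2 . \tag{5}$$

We shall use the following known facts.

**Proposition 1.** *Let $\xi$ have a log-concave probability density $p$ on $\mathbf R^k$.*

*(a) $\mathrm{Var}(\log p(\xi))\le k$.*

*(b) If $\xi$ is isotropic, then $\mathrm{Var}(|\xi|^2)\le C_0k$ for an absolute constant $C_0$.*

*(c) If $\xi$ is isotropic, then $\mathbf P(|\xi|>L)\le e^{1-L/\sqrt k}$ for all $L>0$. Also, for a constant $C(k)$, we have $p\le C(k)$ everywhere and $p(v)\ge1/C(k)$ for $|v|\le1/9$.*

For (a), see Fradelizi, Madiman and Wang (2016). Part (b) is the thin-shell theorem of Klartag and Lehec (2025, Theorem 1.1), of which Chen and Klartag (2026) give a second proof. Part (c) is from Lovász and Vempala (2007, Theorem 5.14 and Lemma 5.17).

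## 3. Two poles in high dimensions.

By (4), a combination of polar steps is slow if all the heights which it uses nearly determine the same quantity. We now show that for two poles, this can always be arranged. Constants in this section are absolute.

**Theorem 2.** *For all sufficiently large $d$ and all $z_1,z_2\in\mathbf R^d\cup\{\infty\}$, there is $\pi\in\mathcal C_d(2)$ with the following property. If each of $P^{(1)},\dots,P^{(n)}$ is $P_{z_1}$, $P_{z_2}$ or a mixture of the two, then*

$$\beta\big(P^{(n)}\cdots P^{(1)}\big)\ \ge\ 1-C(n/d)^{1/3}.$$

**Proof.** Choose $m\in\{-3/2,3/2\}^d$ with $\langle m,z_i\rangle\le3|z_i|$ for each finite pole. This is possible because, for random signs, each condition fails with probability at most $1/4$ by Chebyshev's inequality. Then $|z_i-m|^2\ge9d/4-9\ge2d$. Move the origin to $m$, and rotate so that $x=(u,y)\in\mathbf R^2\times\mathbf R^{d-2}$ with the finite poles in the $u$-plane.

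Put $z_i^*=\sqrt d\,z_i/|z_i|^2$, with $\infty^*=0$, so that $|z_i^*|\le1/\sqrt2$. Let $v\in\mathbf R^2$ be a unit vector with $z_1^*-z_2^*=|z_1^*-z_2^*|\,v$, and set $\alpha=z_1^*+v/4$. Then $|\alpha|<1$, and $\alpha-z_i^*=\lambda_iv$ with $\lambda_i\ge1/4$ for $i=1,2$.

Let $H\subset\mathbf R^2$ be a square of side 4, centred at 0, with a side parallel to $\alpha$. Put $r(u)=\sqrt d-\langle\alpha,u\rangle$, and define the log-concave density

$$\pi(u,y)=e^{\sqrt d\langle\alpha,u\rangle}\,\mathbf 1_{\{u\in H,\ |y|\le r(u)\}}. \tag{6}$$

The marginal density of $u$ on $H$ is proportional to

$$e^{\sqrt d\langle\alpha,u\rangle}\big(1-\langle\alpha,u\rangle/\sqrt d\,\big)^{d-2}=\exp\big(-\langle\alpha,u\rangle^2/2+O(d^{-1/2})\big).$$

Without the error term, the coordinates along the sides of $H$ would be independent and centred, with variances between $0.77$ and $4/3$. Given $u$, the vector $y$ is centred with covariance $(r(u)^2/d)I$. Hence, in the original coordinates, $\pi\in\mathcal C_d(2)$ for large $d$.

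We can write $|y|=r(u)e^{-W'/(d-2)}$ with $W'$ standard exponential. Replacing $|y|$ by $r(u)$ therefore changes $(d-1)\log|x-z_i|$ by at most $2W'$. Moreover,

$$\frac{|u-z_i|^2+r(u)^2}{|z_i|^2+d}=1-\frac{2\langle z_i+\sqrt d\,\alpha,u\rangle+O(1)}{|z_i|^2+d}=1+O(d^{-1/2}).$$

Expanding the logarithm and adding $\log\pi-W$, we find

$$S_{z_i}=\text{constant}+\sqrt d\,\frac{|z_i|^2}{|z_i|^2+d}\,\langle\alpha-z_i^*,u\rangle+O(1+W+W'). \tag{7}$$

This also holds for $z_i=\infty$, with the fraction read as 1. For both poles, the middle term is $g(x):=\langle v,u\rangle$ times a coefficient of at least $\sqrt d/6$. So (4), with $\varphi$ affine, gives $\mathcal E_{z_i}(g)\le C/d$.

To handle an arbitrary order of updates, we use a version of the union bound of Gao (2015). Let $g_0=g$ and $g_l=P^{(l)}g_{l-1}$, let $\mathcal E^{(l)}$ be the Dirichlet form of $P^{(l)}$, and put $\Delta=\langle g,g-g_n\rangle$. By the Cauchy–Schwarz inequality and (5),

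$$\Delta^2=\Big(\sum_l\langle g,(I-P^{(l)})g_{l-1}\rangle\Big)^2\le\sum_l\mathcal E^{(l)}(g)\,\sum_l\mathcal E^{(l)}(g_{l-1})\le\frac{Cn}d\big(\|g\|_2^2-\|g_n\|_2^2\big).$$

The last bracket equals $2\Delta-\|g-g_n\|_2^2\le2\Delta$. Thus, when $X_0\sim\nu_\pi$,

$$\mathbf E\big(g(X_n)-g(X_0)\big)^2=2\Delta\le Cn/d .$$

On the other hand, $g$ has a bounded density under $\nu_\pi$. Testing on the set $\{x':|g(x')-g(x)|\le\delta\}$ in (2) gives $\beta\ge1-Cn/(d\delta^2)-C\delta$. Now take $\delta=(n/d)^{1/3}$. ∎

**Remark.** The theorem covers the original polar sampler ($z_1=z_2=0$), and its alternation with the uniform sampler ($z_2=\infty$). What the construction needs is that the inverted poles $z_i^*$ lie on a line. This is automatic for two poles, but not for three.

## 4. The three-pole sampler.

Let $e_1,e_2,e_3$ be the first three coordinate vectors, and set

$$z_j=\sqrt d\,e_j,\qquad P=\tfrac13\big(P_{z_1}+P_{z_2}+P_{z_3}\big).$$

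Given $X_n$, the *three-pole sampler* $P$ proceeds as follows:

(i) choose $j$ uniformly from $\{1,2,3\}$;

(ii) draw $Y_{n+1}$ uniformly from $\big(0,\,|X_n-z_j|^{d-1}\pi(X_n)\big)$;

(iii) draw $X_{n+1}$ from the density proportional to $|x-z_j|^{-(d-1)}\mathbf 1_{\{|x-z_j|^{d-1}\pi(x)\ge Y_{n+1}\}}$.

Each iteration is thus an ordinary polar step for a translate of $\pi$.

Write $S_j=S_{z_j}$ and $F_j=S_j/\sqrt d$. As motivation, suppose that $\pi$ is isotropic. A first-order expansion suggests

$$F_j\approx\text{constant}+\frac{|x|^2/4-t}{\sqrt d}-\frac{x_j}2 .$$

The middle term may depend on the coordinates in a complicated way, but by Proposition 1 its variance is bounded. It is also the same for all three poles. So $F_2-F_1$ and $F_3-F_1$ are close to two linearly independent linear functions, whatever $\pi$ may be. The gradients of $F_1,F_2,F_3$ then cannot all be parallel, which excludes the mechanism of Section 3.

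## 5. Theoretical analysis.

Throughout this section, $\pi\in\mathcal C_d(K)$, $P$ is the three-pole sampler, and $\mathcal E$ is its Dirichlet form. The letters $C,c$ denote positive constants which depend only on $K$ and may change between occurrences. When $L\ge2$, we absorb constant factors into powers $L^C$.

We first reduce to bounded dimension. Consider the following conditions on a probability measure for $(x,t)\in\mathbf R^{d+1}$, where $u=(x_1,x_2,x_3)$:

$$\mathbf E|x|^2,\ \ \mathrm{Var}(|x|^2),\ \ \mathrm{Var}(t)\ \le\ K_1d,\qquad \mathbf E|u|^2\le K_1,\qquad \mathrm{Cov}(u)\ge K_1^{-1}I. \tag{8}$$

Call the measure *reduced* if it satisfies (8) and has a log-concave density on an affine subspace of dimension at most 16. The next lemma adapts the localisation method of Lovász and Simonovits (1993). Its extreme point argument is that of Fradelizi and Guédon (2006).

**Lemma 3.** *For a suitable $K_1=K_1(K)$, the following holds. Given bounded continuous functions $h_1,h_2,h_3$ on $\mathbf R^{d+1}$ and $\epsilon>0$, there is a reduced measure $\lambda$ with $|\int h_i\,d\lambda-\int h_i\,d\mu|<\epsilon$ for $i=1,2,3$.*

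**Proof.** We first check (8) for $\mu$. Write $X=m+\Sigma^{1/2}\xi$ with $\xi$ isotropic. Let $\Pi_s$ be the projection onto the eigenvectors of $\Sigma$ with eigenvalue greater than $s$. Then

$$|X-m|^2=\int_0^K|\Pi_s\xi|^2\,ds .$$

Each $\Pi_s\xi$ is isotropic and log-concave in the range of $\Pi_s$. By Proposition 1(b), $|X-m|^2$ therefore has standard deviation at most $K\sqrt{C_0d}$. Since $\mathrm{Var}\langle m,X\rangle\le K^3d$, we get $\mathrm{Var}(|X|^2)\le Cd$. Proposition 1(a) gives $\mathrm{Var}(T)\le d+1$, and the other bounds follow from (1).

Choose $K_1$ so that $\mu$ satisfies (8) with $K_1/2$ in place of $K_1$. Let $\mu'$ be $\mu$ conditioned on a ball, so large that $\mu'$ satisfies (8) and the integrals of $h_1,h_2,h_3$ change by less than $\epsilon$.

Conditions (8) involve only the integrals of the 13 functions $|x|^2$, $|x|^4$, $t$, $t^2$, $x_i$ and $x_ix_j$, for $1\le i\le j\le3$. Call these $h_4,\dots,h_{16}$. Let $\mathcal F$ be the set of log-concave probability measures, of any dimension, which are carried by the support of $\mu'$ and agree with $\mu'$ on $h_1,\dots,h_{16}$. Log-concavity is preserved under weak limits, so $\mathcal F$ is compact. By the Krein–Milman theorem and Milman's converse, $\mathcal F$ contains an extreme point $\lambda$ of its closed convex hull.

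Suppose that the support of $\lambda$ has dimension more than 16. Take a point $a$ in its relative interior, and a 17-dimensional subspace parallel to it. For unit vectors $v$ in this subspace, let $H_v=\{\omega:\langle\omega-a,v\rangle>0\}$. Then $0<\lambda(H_v)<1$ and $\lambda(\partial H_v)=0$. The map

$$v\mapsto\Big(\int_{H_v}\big(h_i-\textstyle\int h_i\,d\lambda\big)\,d\lambda\Big)_{i\le16}$$

is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. For that $v$, the conditional laws of $\lambda$ on $H_v$ and on $H_{-v}$ both lie in $\mathcal F$. This contradicts extremality, so $\lambda$ is reduced. ∎

Under a reduced measure, $(x,t)$ is an affine function of an isotropic vector $\xi\in\mathbf R^k$ with a log-concave density $p$, where $3\le k\le16$. Through this affine map, we regard all functions of $(x,t)$ as functions on $\mathbf R^k$. Gradients and open balls $B(a,r)$ refer to these coordinates.

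The next lemma says that, near each point, some two of the three heights can serve as coordinates.

**Lemma 4.** *There is $C_1=C_1(K)\ge1$ such that the following holds for every reduced measure. Let $L\ge2$, $d\ge C_1L^6$ and $|a|\le L$, and put $\Lambda=C_1L$. Then there are $i<j$ and a smooth map $\Phi:B(a,1/\Lambda)\to\mathbf R^k$, whose first two coordinates are $F_i$ and $F_j$, such that*

$$\Lambda^{-1}|\xi-\xi'|\le|\Phi(\xi)-\Phi(\xi')|\le\Lambda|\xi-\xi'|. \tag{9}$$

**Proof.** The function $q=|x|^2/\sqrt d$ is a quadratic polynomial in $\xi$ with variance at most $K_1$. By Proposition 1(c), the integral of $(q-\mathbf Eq)^2$ over $B(0,1/9)$ is at most $C$. All coefficients of $q-\mathbf Eq$ are therefore bounded by $C$. By (8), so are the coefficients of $x_1,x_2,x_3$, and $|\nabla t|\le C\sqrt d$.

On $B(0,2L)$, it follows that

$$w_j:=\frac{|x-z_j|^2}d=1+\frac{q-2x_j}{\sqrt d}=w+O\big(L^2/\sqrt d\,\big),$$

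where $w=1+\mathbf E|x|^2/d\in[1,1+K_1]$. Also,

$$\nabla F_j=\frac{d-1}{2d}\,\frac{\nabla q-2\nabla x_j}{w_j}-\frac{\nabla t}{\sqrt d}.$$

If $C_1$ is large, we therefore have $|\nabla F_j|\le CL$ and $\|\nabla^2F_j\|\le C$ on $B(0,2L)$, and

$$\nabla F_j-\nabla F_1=\frac{d-1}{dw}\,\nabla(x_1-x_j)+O\big(L^3/\sqrt d\,\big).$$

Since $\xi$ is isotropic, the Gram matrix of $\nabla(x_1-x_2)$ and $\nabla(x_1-x_3)$ is the covariance matrix of $x_1-x_2$ and $x_1-x_3$. By (8) this is at least $K_1^{-1}I$. So, for large $C_1$, the exterior product

$$(\nabla F_2-\nabla F_1)\wedge(\nabla F_3-\nabla F_1)=\nabla F_1\wedge\nabla F_2+\nabla F_2\wedge\nabla F_3+\nabla F_3\wedge\nabla F_1$$

has norm at least $c$. Hence $|\nabla F_i\wedge\nabla F_j|\ge c/3$ at $a$, for some $i<j$.

Complete $(F_i,F_j)$ to $\Phi$ by $k-2$ orthonormal linear coordinates orthogonal to $\nabla F_i(a)$ and $\nabla F_j(a)$. The singular values of $\Phi'(a)$ then lie in $[c/L,CL]$, and $\|\Phi'(\xi)-\Phi'(a)\|\le C|\xi-a|$. This gives (9), once $C_1$ is large enough. ∎

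Now fix a continuous $g:\mathbf R^d\to[0,1]$, and continuous compactly supported functions $\varphi_1,\varphi_2,\varphi_3$ on $\mathbf R$. With the convention $\varphi_j(-\infty)=0$, the function

$$D(x,t)=\sum_{j=1}^3\Big[\big(g(x)-\varphi_j(S_j)\big)^2+\int_0^1\big(g(x)-\varphi_j(S_j-s)\big)^2ds\Big] \tag{10}$$

is bounded and continuous. We show that it controls the local oscillation of $g$.

**Lemma 5.** *For every reduced measure and every $L\ge2$, there is $\eta\in[L^{-C},1/9]$ with the following property. If $|a|\le L$ and $0<r\le\eta$, and $\zeta,\zeta'$ are independent and uniform on $B(a,2\eta r)$, then*

$$\mathbf E\big(g(\zeta)-g(\zeta')\big)^2\le L^Cr^{-k}\int_{B(a,r)}D\,d\xi .$$

**Proof.** Suppose first that $d\ge C_1L^6$. Take $\Phi$ from Lemma 4, and put $\eta=1/(9\Lambda^2)$. By (9) and the inverse function theorem, $\Phi(B(a,r))$ contains $B(\Phi(a),r/\Lambda)$. The point

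$$\big(\Phi_1(\zeta),\Phi_2(\zeta'),\dots,\Phi_k(\zeta')\big)$$

is within $4\Lambda\eta r<r/\Lambda$ of $\Phi(a)$, so it equals $\Phi(\zeta'')$ for a unique $\zeta''\in B(a,r)$. Since $S_i(\zeta'')=S_i(\zeta)$ and $S_j(\zeta'')=S_j(\zeta')$,

$$|g(\zeta)-g(\zeta')|\le\sqrt{D(\zeta)}+2\sqrt{D(\zeta'')}+\sqrt{D(\zeta')}.$$

It remains to see that $\zeta''$, like $\zeta$ and $\zeta'$, has density at most $L^Cr^{-k}$. By (9), $\Phi(\zeta)$ has density at most $L^Cr^{-k}$ and lies in a ball of radius $r$. So $\Phi_1(\zeta)$ has density at most $L^Cr^{-1}$. Similarly, the independent vector $(\Phi_2(\zeta'),\dots,\Phi_k(\zeta'))$ has density at most $L^Cr^{1-k}$. Multiplying these and using (9) again gives the bound.

Suppose now that $d<C_1L^6$. The poles are $\sqrt{2d}$ apart, so $|x(a)-z_j|\ge\sqrt{d/2}$ for some $j$. By (8), $x$ and $t$ are $C\sqrt d$-Lipschitz in $\xi$. Hence $|\nabla S_j|\le Cd$ on $B(a,c)$. We may therefore choose $\eta=c/d\ge L^{-C}$ so that $S_j$ varies by at most $1/2$ on $B(a,\eta)$. The intervals $[S_j-1,S_j]$ at $\zeta$ and at $\zeta'$ then overlap in length at least $1/2$. The integral term of (10) now gives

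$$\big(g(\zeta)-g(\zeta')\big)^2\le4D(\zeta)+4D(\zeta'),$$

and the result follows on taking expectations. ∎

We next join these local estimates along a chain of balls, in the manner of Jerison (1986). The outcome is a weak Poincaré inequality in the sense of Röckner and Wang (2001). See Power et al. (2024) for other uses of such inequalities in slice sampling.

**Proposition 6.** *For all measurable $g:\mathbf R^d\to[0,1]$ and all $L\ge2$,*

$$\mathrm{Var}_{\nu_\pi}(g)\le L^C\mathcal E(g)+Ce^{-L/4}.$$

**Proof.** By approximation in $L^2(\nu_\pi)$, we may take $g$ to be continuous. We claim that every reduced measure $\lambda$ satisfies

$$\mathrm{Var}_\lambda(g)\le L^C\int D\,d\lambda+Ce^{-L/4}. \tag{11}$$

Given this, Lemma 3 applied to $g$, $g^2$ and $D$ shows that (11) also holds for $\mu$. For $s\ge0$, the law of $(X,T+s)$ is at most $e^s\mu$, so

$$\int D\,d\mu\le e\sum_j\mathbf E\big(g(X)-\varphi_j(S_j)\big)^2 .$$

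Continuous compactly supported functions are dense in $L^2$ of the law of $S_j$. Taking the infimum over the $\varphi_j$ and using (4) therefore proves the proposition.

To prove (11), note first that log-concavity and Proposition 1(c) give

$$p\big((1-s)\xi+sv\big)\ge p(\xi)^{1-s}p(v)^s\ge e^{-Cs}p(\xi),\qquad 0\le s\le1,\ \ |v|\le1/9. \tag{12}$$

Take $\eta$ from Lemma 5, and put $s_l=(1-\eta^2/L)^l$ and $N=\lceil L^2/\eta^2\rceil$. Then $N\le L^C$ and $s_N\le e^{-L}$. Let $\xi\sim p$, let $U_0,\dots,U_N$ be uniform on the unit ball, all independently, and set

$$a_l=(1-s_l)\xi,\qquad r_l=\eta s_l,\qquad \xi_l=a_l+\eta r_lU_l .$$

Condition on $\xi$, with $|\xi|\le L$. Then $|a_{l+1}-a_l|\le\eta r_l$. So $\xi_l$ and $\xi_{l+1}$ are independent and uniform on balls of radius at least $\eta r_l/2$ inside $B(a_l,2\eta r_l)$. By Lemma 5 and then (12), with $s=s_l$,

$$\mathbf E\big[(g(\xi_l)-g(\xi_{l+1}))^2;\,|\xi|\le L\big]\le L^C\int_{|\xi|\le L}\int_{|v|\le1}(Dp)\big((1-s)\xi+s\eta v\big)\,dv\,d\xi .$$

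If $s\le1/2$, integrating first in $\xi$ bounds the double integral by $C\int D\,d\lambda$. If $s>1/2$, integrating first in $v$ bounds it by $C(L/\eta)^k\int D\,d\lambda$. Summing over $l$ with the Cauchy–Schwarz inequality, and using Proposition 1(c) on the event $|\xi|>L$, we obtain

$$\mathbf E\big(g(\xi_0)-g(\xi_N)\big)^2\le L^C\int D\,d\lambda+e^{1-L/4}.$$

Now $\xi_0=\eta^2U_0$ is independent of $\xi_N$, so the left side is at least $\mathrm{Var}\,g(\xi_N)$. By (12), the density of $\xi_N$ is at most $(1-s_N)^{-k}e^{Cs_N}p$. Its law is thus within $Ce^{-L}$ of that of $\xi$ in total variation, and (11) follows. ∎

To apply this, let $v_n=\mathrm{Var}_{\nu_\pi}(P^ng)$, where $0\le g\le1$. By (5) and Proposition 6,

$$v_{n+1}\le v_n-L^{-C}\big(v_n-Ce^{-L/4}\big),$$

so $v_n\le\exp(-nL^{-C})+Ce^{-L/4}$. Taking $L$ to be a small power of $n$ gives $\sqrt{v_n}\le\epsilon_n:=C\exp(-n^c)$. Hence, for any measure $\sigma\le M\nu_\pi$,

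$$\big|\sigma(P^ng)-\sigma(\mathbf R^d)\,\nu_\pi(g)\big|\le M\epsilon_n,\qquad 0\le g\le1. \tag{13}$$

This settles warm starts. To start from a point, we show that two iterations have a fair chance of producing a warm start.

**Lemma 7.** *We can write $P^2=G+R$, where $G$ and $R$ are non-negative kernels, $G(x,\cdot)\le C\nu_\pi$, and $\int G(x,\mathbf R^d)\,\nu_\pi(dx)\ge1/81$.*

**Proof.** Let $W_1,W_2,W_3$ be further independent standard exponential variables, and put $Z_j=F_j(X,V(X)+W_j)$. Let $p_j$ be the density of $Z_j$, and $p_{ij}$ that of $(Z_i,Z_j)$. Conditioning on $X$ shows that $p_{ij}\le d$. Let $N_{ij}=\{p_{ij}>M\}$, which has area at most $1/M$. Let $A$ be the event that $(Z_i,Z_j)\in N_{ij}$ for all $i<j$. We claim that $\mathbf P(A)\le1/2$ for some $M=M(K)$.

Fix $L=28$, so that $e^{1-L/4}<1/200$, and take $M\ge C_1L^6$. If $d<C_1L^6$, the sets $N_{ij}$ are empty and the claim holds. Otherwise, let $\psi_{ij}:\mathbf R^2\to[0,1]$ be continuous with compact support. For a reduced measure, cover $\{|\xi|\le L\}$ by at most $C$ of the balls in Lemma 4. On each ball, change variables by $\Phi$ and use $p\le C$. This gives

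$$\mathbf E\prod_{i<j}\psi_{ij}(F_i,F_j)\le\frac1{200}+C\sum_{i<j}\int_{\mathbf R^2}\psi_{ij}. \tag{14}$$

By Lemma 3, (14) holds under $\mu$. It extends to indicators of open sets by monotone convergence, and then to indicators of Borel sets by outer regularity.

Define $A'$ like $A$, but with each $W_j$ replaced by $W+W_j$. Condition on the $W_j$ and apply (14) to translates of the $N_{ij}$. This shows that $\mathbf P(A')\le1/100$ when $M$ is large. By the memoryless property,

$$\mathbf P(A'\mid W=s)=\mathbf P\big(A\mid\min_jW_j>s\big)\ge\mathbf P(A)-3s .$$

Hence $1/100\ge(1-e^{-1/12})(\mathbf P(A)-1/4)$, which proves the claim. We may therefore fix $i<j$ such that $p_{ij}(Z_i,Z_j)\le M$ with probability at least $1/6$.

Next, each $Z_l$ lies with probability at least 0.99 in a fixed interval of length $C$. Indeed, $(V(X)+W_l)/\sqrt d$ has variance at most 2, so we need only consider $\sqrt d\log w_l$, where $w_l=|X-z_l|^2/d$. Now $w_l$ has mean in $[1/K,C]$ and variance at most $C/d$. For $d\ge C$, Chebyshev's inequality suffices. For $d<C$, we bound $w_l$ above by Markov's inequality, and below by noting that the first coordinate of $X$ has density at most $C$.

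It follows that $\mathbf P(p_l(Z_l)<c)\le0.02$ for small enough $c$. So, for a suitable $C$, the set

$$\Gamma=\{(s,s'):\ p_{ij}(s,s')\le C\,p_i(s)\,p_j(s')\}$$

contains $(Z_i,Z_j)$ with probability at least $1/6-0.04>1/9$.

Start the chain at $x$. Let $G(x,\cdot)$ be the law of $X_2$ restricted to the event that the poles used are $z_i$ and then $z_j$, and that $(\log Y_1,\log Y_2)/\sqrt d\in\Gamma$. In stationarity, and given these poles, $Y_1$ and $Y_2$ are conditionally independent uniform heights at $X_1\sim\nu_\pi$. The pair of scaled log-heights thus has density $p_{ij}$, which gives the bound $1/81$.

For any $x$, given that the first scaled log-height is $s$, the second has density $p_{ij}(s,\cdot)/p_i(s)$. On $\Gamma$ this is at most $Cp_j$. A second scaled log-height with density $p_j$ would give $X_2\sim\nu_\pi$, so $G(x,\cdot)\le C\nu_\pi$. ∎

We can now prove the main result.

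**Theorem 8.** *For each $K\ge1$ there are $C,\gamma>0$ such that, for all $d\ge3$, all $\pi\in\mathcal C_d(K)$ and all $n\ge1$, the three-pole sampler satisfies*

$$\int\|P^n(x,\cdot)-\nu_\pi\|\,\nu_\pi(dx)\le C\exp(-n^\gamma).$$

**Proof.** Put $h_m(x)=R^m(x,\mathbf R^d)$. Expanding according to the first use of $G$,

$$P^{4m}=R^mP^{2m}+\sum_{l=0}^{m-1}R^lG\,P^{4m-2l-2}.$$

Since $R^lG(x,\cdot)\le C\nu_\pi$, inequality (13) gives

$$\beta(P^{4m})\le\nu_\pi(h_m)+Cm\,\epsilon_{2m}.$$

For any $b\ge1$, we have $h_{l+b+1}\le RP^{2b}h_l$. The measure $\nu_\pi R$ is at most $\nu_\pi$ and has mass at most $80/81$. So (13) also gives

$$\nu_\pi(h_{l+b+1})\le\tfrac{80}{81}\,\nu_\pi(h_l)+\epsilon_{2b}.$$

With $m=b(b+1)$, it follows that $\nu_\pi(h_m)\le(80/81)^b+81\epsilon_{2b}$. As $\beta(P^n)$ is non-increasing in $n$, we conclude by taking the largest $b$ with $4b(b+1)\le n$. Small $n$ are covered by enlarging $C$. ∎

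**Corollary 9.** *For each $K\ge1$ there is $n_*(K)$ such that the following holds for all $d\ge3$ and $\pi\in\mathcal C_d(K)$. For all $x$ in a set of $\nu_\pi$-probability at least 0.99, and all $n\ge n_*(K)$,*

$$\|P^n(x,\cdot)-\nu_\pi\|\le0.01 .$$

*Also, any functional $g$ with mean 0 and variance 1 has auto-correlation time at most $C\,\nu_\pi(g^4)^{1/2}$.*

**Proof.** Choose $n_*$ so that $\beta(P^{n_*})\le10^{-4}$, and apply Markov's inequality. For the second statement, the stationary law of $(X_0,X_n)$ is within $\beta(P^n)$ of $\nu_\pi\times\nu_\pi$ in total variation. The Cauchy–Schwarz inequality then gives $|\mathbf E\,g(X_0)g(X_n)|\le2\big(\nu_\pi(g^4)\,\beta(P^n)\big)^{1/2}$, and we sum over $n$. ∎

**Remark.** Quadratic polynomials have universally bounded kurtosis under log-concave measures (Carbery and Wright, 2001). So the functionals $x_1^2$ and $|x|^2$, which Roberts and Rosenthal (2002) monitored, have auto-correlation times bounded in terms of $K$ alone.

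## 6. An example with a small spectral gap.

One might hope that more poles, or better placed ones, would give a dimension-free spectral gap over $\mathcal C_d(K)$. We now show that they cannot. The example has a far-out region from which only poles in a certain range of distances help the chain to escape. The target can choose this range from among many disjoint ones. Constants in this section are absolute.

**Theorem 10.** *For all sufficiently large $d$ and every probability distribution $\rho$ on $\mathbf R^d\cup\{\infty\}$, there is $\pi\in\mathcal C_d(2)$ for which the kernel $\int P_z\,\rho(dz)$ has spectral gap at most $3/\log\log d$.*

**Proof.** Put $\delta=1/\log d$, $J=\lceil\frac12\log\log d\rceil$, and $b_j=d^{\,5^{-j}/10}$ for $0\le j<J$. For large $d$, we have $\delta^{-4}\le b_j\le d^{1/10}$. The intervals $(d\,b_j^{-5/2},\,d\,b_j^{-1/2})$ are disjoint. Fix $b=b_j$ so that $|z|$ lies in the corresponding interval with $\rho$-probability at most $1/J$, and put $\ell=d/b^2\ge d^{4/5}$. Every other pole is either *near*, with $|z|\le\delta^2\ell$, or *far*, with $|z|\ge\delta^{-2}d/b$.

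Write $x=(u,y)\in\mathbf R\times\mathbf R^{d-1}$ and $r(u)=\sqrt d\,(1+bu/d)$. Define the log-concave density

$$\pi(u,y)=e^{-(b+1)u}\,\mathbf 1_{\{0\le u\le\ell,\ |y|\le r(u)\}}.$$

The marginal density $h$ of $u$ satisfies

$$-(\log h)'(u)=1+\frac{b^2u+b}{d+bu}\in[1,3],\qquad 0<u<\ell .$$

This tends to 1 on bounded sets, so the mean and variance of $u$ tend to 1 as $d\to\infty$. Given $u$, the vector $y$ is centred with covariance $r(u)^2I/(d+1)=(1+o(1))I$. Hence $\pi\in\mathcal C_d(2)$ for large $d$.

Put $u_0=\ell-1$, $\Delta=u-u_0$ and $g=\mathbf 1_{\{\Delta>0\}}$. Then $\mathrm{Var}(g)\ge c\,h(u_0)$. We show that, for a near or far pole, $S_z$ almost always reveals the sign of $\Delta$.

Write $z=(a,z')$, and $y=r(u)e^{-W'/(d-1)}\theta$ with $W'$ standard exponential and $\theta$ uniform on the unit sphere. Let

$$Z=W+W'+\sqrt d\,|\langle\theta,z'\rangle|/|z'|,$$

omitting the last term if $z'=0$ or $z=\infty$. Then $Z$ is independent of $u$, and $\mathbf P(Z\ge s)\le Ce^{-cs}$. We work on the event $Z<|\Delta|/\delta$. There

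$$(b+1)\Delta+W=(1+o(1))\,b\Delta,\qquad |b\Delta|/d\le1/b=o(1).$$

In particular, $S_\infty+(b+1)u_0$ has the sign of $-\Delta$.

For finite $z$, put $N(u)=(u-a)^2+r(u)^2+|z'|^2$. Then

$$|x-z|^2=N(u)+O\big((1+|z|)Z\big),\qquad N(u)-N(u_0)=\Delta\big(u+u_0-2a+O(b)\big).$$

Let $s_0=\frac{d-1}2\log N(u_0)-(b+1)u_0$. By (3), $S_z-s_0$ has the same sign as

$$\Psi=|x-z|^2-N(u_0)\exp\Big(\frac{2\,((b+1)\Delta+W)}{d-1}\Big).$$

The estimates above give

$$\frac\Psi\Delta=u+u_0-2a+O\Big(b+\frac{1+|z|}\delta\Big)-(2+o(1))\frac{b\,N(u_0)}d. \tag{15}$$

If $z$ is near, then $N(u_0)\le2\ell^2$. Every term of (15) other than $u+u_0$ is then $o(\ell)$, so $\Psi/\Delta>0$. If $z$ is far, then $N(u_0)\ge|z|^2/2$, so $bN(u_0)/d\ge\delta^{-2}|z|/2$. The other terms are $O(|z|/\delta)$, so $\Psi/\Delta<0$.

In each case, $g$ agrees with a $\{0,1\}$-valued function of $S_z$ whenever $Z<|\Delta|/\delta$. By (4),

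$$\mathcal E_z(g)\le\mathbf P(Z\ge|\Delta|/\delta)\le C\,h(u_0)\int_{\mathbf R} e^{3|s|-c|s|/\delta}\,ds\le C\delta\,\mathrm{Var}(g).$$

For the remaining poles, $\mathcal E_z(g)\le\mathrm{Var}(g)$. The spectral gap is therefore at most $1/J+C\delta\le3/\log\log d$. ∎

**Remark.** Suppose that a mixture $P$ satisfied $\beta(P^n)\le Ce^{-cn}$. The spectral measure of every bounded centred function would then lie in $[0,e^{-c}]$, so the gap would be at least $1-e^{-c}$. Hence, for $K\ge2$, Theorem 8 cannot hold with a geometric bound, whatever distribution of poles is used.

## 7. Conclusion.

Over the class $\mathcal C_d(K)$ with $K\ge2$, three is the least number of poles which gives dimension-free convergence from typical starting points. The symmetry assumption on log-concave targets can thus be replaced by rough standardisation. The dimension-free spectral gap of the symmetric case, however, does not carry over.

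Several limitations remain. The constants produced by our proof are far too large to use. Corollary 9 covers most starting points, but unlike the result of Roberts and Rosenthal (2002) it gives no test for a particular one. The example in Theorem 2 uses the freedom in the mean allowed by (1), and we do not know whether two poles could suffice for exactly isotropic targets.

Finally, we have counted ideal iterations, and step (iii) may be very expensive. It would be interesting to know whether moving the pole gives a comparable gain for the Gibbsian polar slice sampler.

## REFERENCES

Carbery, A. and Wright, J. (2001), Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$. Math. Res. Lett. **8**, 233–248.

Chen, Y. and Klartag, B. (2026), Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Fradelizi, M. and Guédon, O. (2006), A generalized localization theorem and geometric inequalities for convex bodies. Adv. Math. **204**, 509–529.

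Fradelizi, M., Madiman, M. and Wang, L. (2016), Optimal concentration of information content for log-concave densities. In High Dimensional Probability VII, Birkhäuser, 45–60.

Gao, J. (2015), Quantum union bounds for sequential projective measurements. Phys. Rev. A **92**, 052331.

Jerison, D. (1986), The Poincaré inequality for vector fields satisfying Hörmander's condition. Duke Math. J. **53**, 503–523.

Klartag, B. and Lehec, J. (2025), Thin-shell bounds via parallel coupling. arXiv:2507.15495.

Liu, J.S., Wong, W.H. and Kong, A. (1994), Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika **81**, 27–40.

Lovász, L. and Simonovits, M. (1993), Random walks in a convex body and an improved volume algorithm. Random Structures Algorithms **4**, 359–412.

Lovász, L. and Vempala, S. (2007), The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms **30**, 307–358.

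Natarovskii, V., Rudolf, D. and Sprungk, B. (2021), Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. Ann. Appl. Prob. **31**, 806–825.

Power, S., Rudolf, D., Sprungk, B. and Wang, A.Q. (2024), Weak Poincaré inequality comparisons for ideal and hybrid slice sampling. arXiv:2402.13678.

Roberts, G.O. and Rosenthal, J.S. (1999), Convergence of slice sampler Markov chains. J. Royal Stat. Soc. Ser. B **61**, 643–660.

Roberts, G.O. and Rosenthal, J.S. (2002), The polar slice sampler. Stochastic Models **18**, 257–280.

Röckner, M. and Wang, F.-Y. (2001), Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal. **185**, 564–603.

Rudolf, D. and Schär, P. (2024), Dimension-independent spectral gap of polar slice sampling. Stat. and Comput. **34**. arXiv:2305.03685.

Rudolf, D. and Schär, P. (2026), Dimension-independent spectral gap of Gibbsian polar slice sampling. arXiv:2612.33243.

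Schär, P. (2023), Wasserstein contraction and spectral gap of slice sampling revisited. Electron. J. Probab. **28**. arXiv:2305.16984.

Schär, P., Habeck, M. and Rudolf, D. (2023), Gibbsian polar slice sampling. Proc. 40th International Conference on Machine Learning. arXiv:2302.03945.

Schär, P., Habeck, M. and Rudolf, D. (2024), Parallel affine transformation tuning of Markov chain Monte Carlo. Proc. 41st International Conference on Machine Learning.

Yu, Y. and Meng, X.-L. (2011), To center or not to center: that is not the question. J. Comput. Graph. Stat. **20**, 531–570.
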